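# Normalized Blind Deconvolution of Non-negative Images Is Hard to Approximate Beyond the No-Blur Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well normalized blind deconvolution can be solved in the worst case. This formulation, due to Jin, Roth, and Favaro, weights the total variation of the image by the $L^p$ norm of the blur, so that the sharp image can have lower energy than the no-blur solution. For a kernel window of $s$ pixels, the no-blur solution is always within a factor $O(s^{1-1/p})$ of the minimum. We prove that for non-negative images and $p>1$ this exponent is optimal: unless P = NP, no polynomial-time algorithm achieves the factor $s^{1-1/p-\epsilon}$. It is NP-hard even to improve on the no-blur energy by 1% when a noise-free explanation improves on it by almost the largest possible factor. For signed images with zero boundary conditions, we obtain a bound that is tight up to a constant, using an exponentially small regularization weight. For signed periodic images and $p>2$, the bound fails: a fixed coded kernel achieves the factor $O(s^{1/2+\epsilon})$.

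## 1 Introduction

Many methods for removing an unknown blur minimize an energy over a sharp image $x$ and a kernel $k$ [5, 13, 17, 20]. Such a method needs an energy whose low values correspond to sharp images, and an algorithm that reaches those values.

The classic total variation (TV) energy [5] fails the first requirement. It is minimized by the no-blur solution, in which $k$ is the Dirac kernel $\delta$ [4, 17]. Jin, Roth, and Favaro [9] observed that fixing the $L^p$ norm of the kernel amounts to multiplying the TV term by $|k|_p$. For $p\ge2$, they argue under a Gaussian gradient model that the true pair then beats the no-blur pair. On this basis they aim at global minimization. They give two alternating algorithms that work well in practice, and expect that the convexity of each step will allow further speed-ups.

We ask what any efficient algorithm can guarantee for this energy. With a window of $s$ pixels, the normalization can reward deblurring by a factor of order $s^{1-1/p}$. We show that for non-negative images, essentially none of this reward can be collected in the worst case.

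**Contributions:** We (1) determine the optimal approximation exponent for non-negative images, including the box constraint used by the exact alternating solver of [9]; (2) show, independently of any prior, that it is NP-hard to tell a heavily blurred non-negative image from one whose accurate explanations all have an almost Dirac kernel; (3) prove a bound that is tight up to a constant for signed images with zero boundary; and (4) show by an example that for $p>2$ it does not extend to signed periodic images. The table lists the approximation factors, with $y$ the input and $\lambda$ the regularization weight.

| Latent image | Boundary | Achieved by a fixed kernel | NP-hard to achieve |
|---|---|---|---|
| non-negative | periodic or zero | $O(s^{1-1/p})$ | $s^{1-1/p-\epsilon}$, with $\lambda\ge s^{-\epsilon}\max y$ |
| signed or non-negative | zero | $\sqrt2\,s^{1-1/p}$ | $s^{1-1/p}/150$, with $\lambda$ exponentially small |
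| signed | periodic | $O(s^{1/2+\epsilon})$ for $p\ge2$ | not determined |

## 2 Prior Work

Levin et al. [13] showed that common gradient priors favor blurry explanations. Perrone and Favaro [17] proved this for TV and arbitrary blurs, and Benichoux et al. [4] showed that a large family of shift-invariant costs has only trivial global minima. Our baseline in Proposition 1 is a direct extension of their argument.

The role of the Frobenius norm of the kernel was studied by Wipf and Zhang [20] and Zhang et al. [21]. Algorithms with recovery guarantees are known for random sparse signals and suitable kernels [11, 19], and for random subspace models [2]. These guarantees rest on a model of the input.

The closest work on complexity is by Bausch and Cubitt [3]. They prove that it is NP-hard to decide whether a finite distribution is a non-trivial convolution, also when a tolerance is part of the input. This does not by itself bound an approximation factor, since a non-trivial kernel can be arbitrarily close to $\delta$. Like them, we encode a choice in the way polynomial factors are divided between two non-negative arrays. Abboud et al. [1] prove that recognizing sumsets is NP-complete. They test a clause by placing points at the negatives of the variable offsets, and our clause filter uses the same device.

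Our signed construction uses the view of deconvolution as bivariate factorization [12], together with the power series technique of factoring algorithms [10]. The conclusion that a trivial algorithm is optimal parallels Håstad's results for constraint satisfaction [7], although our proofs need no probabilistically checkable proofs. We know of no earlier inapproximability bound for the normalized energy.

## 3 Normalized Blind Deconvolution

The input is a rational $N\times N$ image $y$, a rational weight $\lambda>0$, and a window $W=\{0,\dots,n-1\}^2$ with $n\le N$ and $s=n^2$ pixels. The formulation of [9, Problem (3)] is

$$\min_{k,x}\ E(k,x)=|y-k*x|_2^2+\lambda|k|_p\,\mathrm{TV}(x)\quad\text{subject to }|k|_1=1,\ k\ge0,\ \operatorname{supp}k\subseteq W.\tag{1}$$

Here $\mathrm{TV}(x)=\sum_{i,j}|\nabla x_{ij}|_2$ with forward differences, and $p\geq1$ is a fixed rational number or $\infty$. We write $E^*$ for the minimum, $E_\delta=\min_xE(\delta,x)$ for the no-blur energy, and

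$$\sigma=s^{1-1/p}.$$

An algorithm *achieves the factor* $\alpha$ if it always returns a feasible pair with $E\le\alpha E^*$.

With a *periodic* boundary, all operations are cyclic. With a *zero* boundary, $x$ and $y$ vanish outside the frame $\{0,\dots,N-1\}^2$, and (1) is evaluated on $\mathbb Z^2$. The image is *signed* if it is unconstrained. It is *non-negative* if we impose $x\ge0$, or $0\le x\le1$ as in [9, Sec. 3.2]. Scaling $(y,x,\lambda)$ by $c>0$ scales $E$ by $c^2$. Our hard instances can therefore be scaled so that $y$ and the intended solution are at most 1, and we ignore this upper bound from now on.

We identify an array $u$ with the Laurent polynomial $\sum u_{ij}z^iw^j$, so that convolution is multiplication. Norms and the relation $u\ge0$ refer to coefficients. We use the elementary bounds

$$|(1-z)u|_1\le \mathrm{TV}(u)\le4|u|_1,\qquad \mathrm{TV}(hu)\le|h|_1\mathrm{TV}(u),\tag{2}$$

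and, for a feasible kernel, $\max\{1/\sigma,|k|_\infty\}\le|k|_p\le|k|_\infty^{1-1/p}$.

### 3.1 The no-blur baseline

Computing $E_\delta$ is convex TV denoising. It already gives an approximation of Problem (1).

**Proposition 1.** *For signed or non-negative images, $E_\delta\le\sigma E^*$ with a periodic boundary, and $E_\delta\le\sqrt2\,\sigma E^*$ with a zero boundary.*

*Proof.* In the periodic case, replace $(k,x)$ by $(\delta,kx)$. The data term is unchanged, and $\mathrm{TV}(kx)\le \mathrm{TV}(x)\le\sigma|k|_p\mathrm{TV}(x)$. With a zero boundary, we also crop $kx$ to the frame. Cropping increases neither the data term nor the anisotropic total variation, which lies between $\mathrm{TV}$ and $\sqrt2\,\mathrm{TV}$. ∎

Conversely, a pair can improve substantially on $(\delta,y)$ only by fitting the data with a kernel far from a Dirac.

**Lemma 1.** *Let $\tau=2N\sqrt{\lambda \mathrm{TV}(y)}$. If a feasible pair has $E(k,x)\le E(\delta,y)=\lambda \mathrm{TV}(y)$, then*

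$$|y-kx|_1\le\tau\qquad\text{and}\qquad E(k,x)\ge\lambda|k|_\infty(\mathrm{TV}(y)-4\tau).$$

*Proof.* The residual has at most $4N^2$ pixels, so the first bound follows from Cauchy–Schwarz. By (2), $\mathrm{TV}(x)\ge \mathrm{TV}(kx)\ge \mathrm{TV}(y)-4\tau$. ∎

### 3.2 Clause filters

Both reductions start from sets $C_1,\dots,C_m\subseteq[m]=\{1,\dots,m\}$ of size two or three. By repeating sets and adding unused elements, we may use the same large $m$ for both counts. Put $\eta=m^{-3}$. Given monomials $\mu_1,\dots,\mu_m$ and $S\subseteq[m]$, define

$$P_S=\prod_{j\in S}(1+\eta\mu_j),\qquad P=P_{[m]},\qquad f_i=\sum_{j\in C_i}(\mu_j+\mu_j^{-1})-\eta .$$

Then $|P_S-1|_1=O(m\eta)$ and $|f_i|_1\le7$. The negative coefficient of $f_i$ is removed by any factor indexed by $C_i$, because

$$(\mu+\mu^{-1}-\eta)(1+\eta\mu)=\mu^{-1}+(1-\eta^2)\mu+\eta\mu^2 .$$

Hence

$$S\cap C_i\ne\emptyset\quad\Longrightarrow\quad f_iP_S\ge0.\tag{3}$$

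## 4 Hardness Analysis for Non-negative Images

A set $S$ is a *splitting* if every $C_i$ meets both $S$ and its complement. Deciding whether a splitting exists is NP-complete [15], [6, Problem SP4].

We build an image $y=PFG$, in which $G$ is the intended blur and $F$ is the intended sharp image. Both contain all clause filters, so both need factors of $P$ to become non-negative. The blur $G$ consists of large grids, arranged so that a kernel must take essentially all of $G$ or none of it.

### 4.1 Construction

**Offsets.** Let $Q=30m^4$ and $\mu_j=z^{a_j}$, where $a_j=7m^3+2m^2j+j^2\in[7m^3,10m^3]$. We claim that

$$P\text{ has no exponent congruent to }-a_j\text{ or }2a_j\pmod Q.\tag{4}$$

The exponents of $P$ are subset sums in $[0,10m^4]$, which excludes $-a_j$. By size, a subset sum equal to $2a_j$ has exactly two terms $a_i+a_l$. Then $2m^2(i+l-2j)=2j^2-i^2-l^2$. The right side has modulus below $2m^2$, so both sides vanish. This forces $i=l$, a contradiction.

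**Grids.** For $0\le i\le m$, set $q_i=1$. Let $q_{m+1},\dots,q_{2m}\le m^2$ be the first $m$ primes, and set $f_i=1$ for $i>m$. Define row labels $\ell_0=0$ and $\ell_i=2i-1$ for $1\le i\le2m$. For an integer $r\ge1$, let $\kappa_i$ be the uniform probability distribution on

$$(Q,\ell_i)+Qq_i\{0,\dots,r-1\}^2 .$$

**Instance.** Put $n=Qm^2(r+1)$ and $N=3(m+1)n$. We will choose $r$ so that $n\le2^m$. Define

$$G=\kappa_0+\eta\sum_{i=1}^{2m}f_i\kappa_i,\qquad F=z^{2n}w^n\Big(1+\eta\sum_{i=1}^mf_iw^{3ni}\Big),$$

$$y=PFG,\qquad\lambda=\frac{\eta^{12}}{32N^2}.$$

The instance is computable in time polynomial in $N$. The exponents of $f_iP_S$ lie in $(-Q,Q)$, so $P_SG$ is supported in $W$ for every $S$. From any two sets $C_i,C_{i'}$ we can pick distinct elements, so (3) gives $y\ge0$.

The image $y$ differs from a translate of $\kappa_0$ by $O(m\eta)$ in $L^1$, and $|(1-z)\kappa_0|_1=2$. Thus $|y|_1\le2$ and $1\le \mathrm{TV}(y)\le8$. In particular, $\tau\le\eta^6$ in Lemma 1.

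### 4.2 Accurate explanations

The main step is to show that an accurate explanation of $y$ is either almost trivial or reveals a splitting.

**Proposition 2.** *Let $m$ be large and $n\le2^m$. With either boundary, suppose that a feasible kernel $k$ and an image $x\ge0$ satisfy $|y-kx|_1\le2\eta^6$. Then $|k|_\infty\ge1-O(1/m)$, or a splitting exists.*

*Proof.* In equations between arrays, $O(\cdot)$ bounds the $L^1$ norm of the error, with an absolute constant. We use the following averaging fact twice. If $u,v\ge0$ and $uv$ has a fraction $\theta$ of its mass in one coset of a subgroup, then $u$ has a fraction at least $\theta$ in some coset of that subgroup.

**Separating the patches.** The $m+1$ summands of $F$ produce patches of $y$ in the boxes

$$B_i=[n,4n)\times[(3i+1)n,(3i+2)n),\qquad 0\le i\le m.$$

The sets $B_i-W+W$ are disjoint and lie in the frame. Let $x_i$ be the restriction of $x$ to $B_i-W$. On $B_i$ we have $kx_i=kx$. On the rest of $B_i-W+W$ we have $y=0$ and $0\le kx_i\le kx$. After translating each patch back to the origin, we therefore have on $\mathbb Z^2$

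$$kx_0=PG+O(\eta^6),\qquad kx_i=\eta f_iPG+O(\eta^6)\quad(1\le i\le m).\tag{5}$$

**Aligning the factors.** Since $PG=\kappa_0+O(m\eta)$, we have $|x_0|_1=1+O(m\eta)$. Moreover, $kx_0$ has a fraction $1-O(m\eta)$ of its mass in $Q\mathbb Z^2$. Thus $k$ and $x_0$ each have such a fraction in a single coset, and the two cosets sum to zero. Translating $k$ one way and all $x_i$ the opposite way, we may assume that both cosets are $Q\mathbb Z^2$. The kernel still lies in an $n\times n$ square.

**A dichotomy.** Call a row *plain* if its index is $0$ modulo $Q$, *labeled* if it is $\ell_i$ modulo $Q$ for some $i\ge1$, and *empty* otherwise. The array $PG$ vanishes on empty rows. Both $k$ and $x_0$ have mass at least $1/2$ on plain rows, so by (5) both have mass $O(\eta^6)$ on empty rows.

The sum of two non-zero labels is an even number in $[2,8m]$, which indexes an empty row. Hence the masses of $k$ and $x_0$ on labeled rows have product $O(\eta^6)$. It follows that one of $k$ and $x_0$ has mass $O(\eta^3)$ outside the plain rows. Write $u^{(i)}$ for the part of an array $u$ on the rows congruent to $\ell_i$.

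**Case 1: $k=k^{(0)}+O(\eta^3)$.** For $i>m$, restricting the first equation of (5) to label $\ell_i$ gives

$$kx_0^{(i)}=\eta P\kappa_i+O(\eta^3).$$

This array has a fraction $1-O(m\eta)$ of its mass in one coset of $q_i\mathbb Z^2$, and therefore so does $k$. Intersecting over the $m$ primes, $k$ has mass $1-O(m^2\eta)=1-O(1/m)$ in one coset of $q\mathbb Z^2$, where $q=\prod_iq_i\ge2^m\ge n$. Such a coset meets an $n\times n$ square in at most one pixel. This is the first alternative.

**Case 2: $x_0=x_0^{(0)}+O(\eta^3)$.** Restricting to each label now gives

$$k^{(0)}x_0=P\kappa_0+O(\eta^3),\qquad k^{(i)}x_0=\eta f_iP\kappa_i+O(\eta^3).\tag{6}$$

Apply the ring homomorphism that sets $w=1$ and $z^Q=1$, denoted by a bar. It preserves non-negativity, does not increase $L^1$ norms, and maps every $\kappa_i$ to $1$.

Put $u=\overline{k^{(0)}}$ and $v=\overline{x_0}$. Each of $u$, $v$, and $\bar k$ equals $1+O(m\eta)$, and so has an inverse of norm at most 2. Cancelling $v$ in (6) and $\bar k$ in (5), we obtain for $1\le i\le m$

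$$uv=P+O(\eta^3),\qquad\overline{k^{(i)}}=\eta f_iu+O(\eta^3),\qquad\overline{x_i}=\eta f_iv+O(\eta^3).\tag{7}$$

Since $u,v\ge0$ and $u_0,v_0\ge1/2$, the first equation and (4) imply

$$u_{-a_j}=O(\eta^3),\qquad v_{-a_j}=O(\eta^3),\qquad u_{a_j}v_{a_j}=O(\eta^3).\tag{8}$$

The other two equations in (7) have non-negative left sides. So the constant coefficients of $f_iu$ and $f_iv$ are at least $-O(\eta^2)$. With (8), this gives

$$\sum_{j\in C_i}u_{a_j}\ge\eta u_0-O(\eta^2)\ge\frac\eta2,\qquad\sum_{j\in C_i}v_{a_j}\ge\frac\eta2 .$$

Let $S=\{j:u_{a_j}\ge\eta/6\}$. The first inequality shows that $C_i$ meets $S$. The second gives some $j\in C_i$ with $v_{a_j}\ge\eta/6$. By the last estimate in (8), this $j$ is not in $S$. Hence $S$ is a splitting. ∎

### 4.3 The approximation threshold

We can now match the exponent of Proposition 1.

**Theorem 1.** *Fix $p>1$ and $\epsilon>0$. For non-negative images with either boundary, it is NP-hard to distinguish the following cases, even when $\lambda\ge s^{-\epsilon}|y|_\infty$.*

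*(a) Some feasible pair has $y=k*x$, $\ |k|_\infty\le s^{-1+\epsilon}$, and $E(k,x)\le s^{-(1-1/p)+\epsilon}E_\delta$.*

*(b) We have $E^*\ge0.99E_\delta$, and every feasible pair with $|y-k*x|_1\le s^{-\epsilon}|y|_1$ has $|k|_\infty\ge0.99$.*

*Unless P = NP, no polynomial-time algorithm achieves the factor $s^{1-1/p-\epsilon}$. Under the Exponential Time Hypothesis (ETH), none achieves $s^{1-1/p}/(\log_2s)^{26}$ for all large $s$.*

*Proof.* **With a splitting $S$.** Take

$$k=P_SG/|P_SG|_1,\qquad x=|P_SG|_1\,P_{[m]\setminus S}F .$$

Both are non-negative by (3), and $kx=y$. Since $|P_SG|_1\ge1$ and $s=O(m^{12}r^2)$, we have $|k|_\infty\le2/r^2\le m^{13}/s$. Also $\mathrm{TV}(x)\le4|x|_1=4|y|_1\le8$. Lemma 1 gives $E_\delta\ge\lambda/2$, so

$$E(k,x)\le16m^{13}E_\delta/\sigma.\tag{9}$$

**Without a splitting.** Lemma 1 and Proposition 2 give

$$E^*\ge(1-O(1/m))E(\delta,y)\ge0.99E(\delta,y)\ge0.99E_\delta.\tag{10}$$

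An algorithm with factor $\sigma/(32m^{13})$ returns energy at most $E(\delta,y)/2$ in the first situation, and at least $0.99E(\delta,y)$ in the second. It thus decides whether a splitting exists.

**Choice of $r$.** Take $r=m^{\lceil30/\epsilon\rceil}$. The reduction is polynomial, $n\le2^m$ for large $m$, and $s^\epsilon\ge m^{60}$. We have $s^{-\epsilon}|y|_1\le2\eta^6$. Since $|y|_\infty\le2/r^2$ and $N=O(m^7r)$, we also have $\lambda/|y|_\infty\ge m^{-51}$. Cases (a) and (b) and the first lower bound now follow from (9), (10), and Proposition 2.

For the last claim, take $r=2^{\lceil\sqrt m\rceil}$. Then $(\log_2s)^{26}\ge32m^{13}$, so the algorithm would decide set splitting in time $2^{O(\sqrt m)}$. This contradicts ETH, by the sparsification lemma [8] and the standard linear-size reduction from 3-SAT. ∎

For the Frobenius normalization recommended in [9], the threshold is thus $\sqrt s$, the side length of the window, up to lower-order factors.

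*Remark 1.* The conditions on $|k|_\infty$ in (a) and (b) involve no prior. Suppose that $y$ is promised to be an exact blur of a non-negative image, with $|k|_\infty\le s^{-1+\epsilon}$. It is still NP-hard to find any non-negative explanation with relative error $s^{-\epsilon}$ whose kernel has less than 99% of its mass on one pixel. Changing the image prior or the normalization cannot remove this obstacle.

*Remark 2.* The energy gap needs only $O(\log N)$ bits per pixel. Rounding $y$ to multiples of $N^{-7}$ adds at most $N^{-12}\le\lambda/s$ to the energy in (9). It moves $y$ by at most $N^{-5}\le\eta^6$ in $L^1$, which Proposition 2 tolerates.

## 5 Hardness Analysis for Signed Images

Without the constraint $x\ge0$, the answer depends on the boundary.

### 5.1 Zero boundary

Here unique factorization takes over the role of non-negativity. The bound becomes sharper, but $\lambda$ is much smaller.

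**Theorem 2.** *Fix $p>1$ and use the zero boundary, with signed or non-negative images. Unless P = NP, no polynomial-time algorithm achieves the factor $s^{1-1/p}/150$ for all large $s$. The hard instances have $y\ge0$ and $\lambda=2^{-\mathrm{poly}(N)}$.*

*Proof.* We reduce from vertex cover [6], with edges $C_1,\dots,C_m$ and budget $\beta\le m$.

**Instance.** Set $\mu_j=zw^j$, $r=8m^3$, $n=2r+\beta$, and $N=3r$. Define

$$K=z\sum_{0\le a,b<r}z^{2a}w^b,\qquad G=K+z^2\sum_{i=1}^mw^{r+3m^2i}f_i+w^{r+3m^2(m+1)},\qquad y=PG .$$

Then $y\ge0$ and $|y-K|_1=o(r^2)$. Hence $|y|_1\le2r^2$ and $r^2\le \mathrm{TV}(y)\le8r^2$. Take $\lambda=2^{-2T}/(4N^4)$, with $T$ chosen below. Then $\tau\le2^{-T}$ in Lemma 1.

After multiplication by $P_S$, the $m+2$ summands of $G$ occupy disjoint sets of rows below $2r$. The constant coefficient of $f_iP_S$ is $\eta(|S\cap C_i|-1)$, and $P_SG$ has degree $2r-1+|S|$ in $z$. Consequently:

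- If $S$ misses an edge, then $P_SG$ has a coefficient $-\eta$.
- If $|S|>\beta$, then $P_SG$ has a coefficient $\eta^{|S|}$ outside $W$.
- Otherwise, $P_SG$ is non-negative and supported in $W$.

If a cover $S$ of size at most $\beta$ exists, take $k=P_SG/|P_SG|_1$ and $x=y/k\ge0$. Then $|k|_\infty\le2/r^2\le18/s$ and $\mathrm{TV}(x)\le8r^2$, so

$$E^*\le144\,E(\delta,y)/\sigma.\tag{11}$$

**Irreducible factors.** The binomials $1+\eta zw^j$ are irreducible over $\mathbb C$. So is $G$, by Eisenstein's criterion at the prime $z$ of $\mathbb C[z]$.

Each factor has a power series parametrization $\gamma(t)$ of its zero curve at a smooth point. For a binomial, take $\gamma=(-\eta^{-1}(1+t)^{-j},\,1+t)$. For $G$, write $G=z-R(z,w)$. All terms of $R$ have total degree at least two and coefficients in $\eta\mathbb Z\cap[-1,1]$. Take $\gamma=(\varphi(t),t)$, where $\varphi=R(\varphi,t)$ and $\varphi(0)=0$.

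By induction, the coefficient of $t^l$ in $\varphi$ lies in $\eta^{l-1}\mathbb Z$. It is majorized by that of the fixed convergent series defined by $\Phi=\sum_{a+b\ge2}\Phi^at^b$ and $\Phi(0)=0$. In both cases, the $l$-th coefficients of $\gamma$ thus have bit size $\mathrm{poly}(N,l)$.

**Stability claim.** Call a quantity *tiny* if, for some absolute constant $C$, it is at most $2^{-T/N^C}$ whenever $T\ge N^C$. This property survives multiplication by $2^{\mathrm{poly}(N)}$ and roots of order $\mathrm{poly}(N)$. Suppose that a feasible pair has $|y-kx|_1\le2^{-T}$. We claim that $|k-cD|_1$ is tiny for some $c\in\mathbb R$ and some product $D$ of distinct irreducible factors of $y$.

We use Mahler's inequality [16] for univariate polynomials,

$$|AB|_1\ge2^{-\deg A-\deg B}|A|_1|B|_1.\tag{12}$$

The substitution $w=z^{3N}$ extends it to all bivariate products below, with a factor $2^{-\mathrm{poly}(N)}$. In particular, $|x|_1\le2^{\mathrm{poly}(N)}$.

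**Assigning each factor.** Fix an irreducible factor with parametrization $\gamma$, and put $J=4N^2$. Let $A$ and $B$ be $k(\gamma(t))$ and $x(\gamma(t))$, truncated to degree $2J$. Their norms are at most some $H=2^{\mathrm{poly}(N)}$. Since $y(\gamma)=0$, the part of $AB$ of degree at most $2J$ has tiny norm.

Let $\theta$ be the smaller of the norms of $A$ and $B$ truncated to degree $J$, and put $\rho=2^{-4J-1}\theta^2/H^2\le1$. By (12),

$$|A(\rho t)B(\rho t)|_1\ge2^{-4J}\theta^2\rho^{2J}.$$

Terms of degree above $2J$ contribute at most $H^2\rho^{2J+1}$, which is half of the right side. The other half is therefore tiny, and so is $\theta$. Assign the factor to whichever of $k$ and $x$ attains $\theta$. Let $D$ be the product of the factors assigned to $k$.

**Dividing.** By Bézout's theorem, a polynomial of degree below $N$ in each variable vanishes along $\gamma$ modulo $t^{J+1}$ exactly when the corresponding factor divides it. Among these polynomials, the multiples of $D$ are thus the null space of a rational matrix that maps $k$ to a tiny vector. This matrix has polynomial dimensions and bit size, so its non-zero singular values are at least $2^{-\mathrm{poly}(N)}$.

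Hence $k$ is within tiny distance of a multiple $Dk'$. Likewise, $x$ is within tiny distance of a multiple $(y/D)x'$. Then $|y(k'x'-1)|_1$ is tiny, and by (12) so is $\xi=|k'x'-1|_1$.

After substituting $w=z^{3N}$, the product $k'x'$ has degree at most $d=9N^2$. It has no root of modulus below $\xi^{-1/d}$. Factoring $k'$ into linear terms gives

$$|k'/k'(0)-1|_1\le(1+\xi^{1/d})^d-1,$$

which is tiny. Since $|k'|_1\le2^{\mathrm{poly}(N)}$ by (12), the claim holds with $c=k'(0)$.

**Without a small cover.** Choose $T$ as a fixed power of $N$, so large that $|k-cD|_1<\eta^m/(4r^2)$. The coefficients of $k$ sum to 1, and those of $D$ sum to a number in $(0,2r^2]$. Thus $c\ge1/(4r^2)$.

If no cover of size at most $\beta$ exists, the first two items above exclude $D=P_SG$. So $D=P_S$ for some $S$, and $|k|_\infty\ge1-O(m\eta)$. Lemma 1 then gives $E^*\ge0.99E(\delta,y)$. If a cover exists, an algorithm with factor $\sigma/150$ returns energy at most $0.96E(\delta,y)$ by (11). It therefore decides vertex cover. ∎

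### 5.2 Periodic boundary

The remaining setting behaves differently, because any kernel without spectral zeros can be inverted. We use a kernel whose spectrum stays away from zero, as in coded exposure [18]. We build it from a chirp, a classical source of flat polynomials [14].

**Proposition 3.** *Fix $p\ge2$ and $\epsilon>0$. For signed images with a periodic boundary, there is a feasible kernel $g$, computable in polynomial time from $n$ alone, such that $\min_xE(g,x)=O_\epsilon(s^{1/2+\epsilon})\,E^*$ on every input.*

*Proof.* **A short code.** For a large integer $b$, let $R(\omega)=\exp(\mathrm ib\,\omega|\omega|/\pi)$ on $[-\pi,\pi]$. It is $2b$-Lipschitz on the circle. Its Fourier coefficients are real, and they are $O(b^{-1/2})$ by van der Corput's second derivative test. Its Fejér mean $R_1$ of degree $d=\lceil b\log^2b\rceil$ is uniformly within $O(b\log d/d)=o(1)$ of $R$.

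Let $V\ge0$ be the Fejér kernel of degree $2d$ multiplied by $Cb^{-1/2}$. For a large constant $C$, all coefficients of $R_1+V$ are non-negative. For $|\omega|\le b^{-1/2}$ we have $\operatorname{Re}(R_1+V)\ge1/2$. Elsewhere $V=O(b^{-1/2}/(d\omega^2))=o(1)$. Thus $|R_1+V|\ge1/2$ everywhere.

The coefficients sum to $\Theta(db^{-1/2})$. Fix $b$ large, put $B=4d+1$, and shift and normalize. We obtain a polynomial $q\ge0$ of degree below $B$ with

$$|q|_1=1,\qquad|q|_\infty<B^{-1+\epsilon/2},\qquad|q(z)|>B^{-1/2-\epsilon/2}\ \text{ for }|z|=1 .$$

By continuity, we may take $q$ rational, and the last bound holds on an annulus $\big|\log|z|\big|\le c$ with $c>0$.

**The kernel.** Let $B^L\le n<B^{L+1}$ and

$$g=\prod_{l=0}^{L-1}q(z^{B^l})\,q(w^{B^l}).$$

Then $g$ is feasible and $|g|_p=O_\epsilon(s^{-1+1/p+\epsilon/2})$. Moreover, $|g(z,w)|\ge s^{-1/2-\epsilon/2}$ whenever $|z|$ and $|w|$ lie in $[e^{-c/n},e^{c/n}]$.

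Given a feasible pair $(k,x)$, expand $h=k/g$ as a Laurent series on this region. Parseval's identity on the four tori $|z|,|w|\in\{e^{\pm c/n}\}$ gives

$$\sum_{i,j}h_{ij}^2\,e^{2c(|i|+|j|)/n}=O_\epsilon(s^{1+\epsilon})\,|k|_2^2 .$$

By Cauchy–Schwarz and $|k|_2\le s^{1/2-1/p}|k|_p$, we get $|h|_1=O_\epsilon(s^{3/2-1/p+\epsilon/2})|k|_p$. The pair $(g,h*x)$ has the same data term as $(k,x)$. By (2), its regularization term is larger by a factor of at most $|g|_p|h|_1/|k|_p=O_\epsilon(s^{1/2+\epsilon})$. ∎

Minimizing $E(g,\cdot)$ is a convex problem, and $1/2<1-1/p$ for $p>2$. In this range, the lower bound $s^{1-1/p-\epsilon}$ therefore cannot extend to signed periodic images.

**Limitations.** Our bounds concern the worst case. The hard instances have point-source images and comb-like blurs, so they do not conflict with the experiments of [9] on natural images. A rough estimate of the blur is easy to read off these instances. What is hard is to fit the data accurately enough to lower the energy. We also prove no lower bound for signed periodic images.

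## 6 Conclusion

With $L^1$ normalization and a periodic boundary, TV blind deconvolution is easy to minimize because the no-blur solution is optimal. With $L^p$ normalization and $p>1$, that solution can be far from optimal. Yet for non-negative images, and for signed images with zero boundary, its approximation exponent $1-1/p$ is the best achievable in polynomial time unless P = NP. In these settings, a substantially better guarantee must rely on assumptions about the image, the blur, or the regularization weight.

## References

1. Abboud, A., Fischer, N., Safier, R., Wallheimer, N.: Recognizing sumsets is NP-complete. arXiv:2410.18661 (2024)
2. Ahmed, A., Recht, B., Romberg, J.: Blind deconvolution using convex programming. IEEE Trans. Inf. Theory (2014)
3. Bausch, J., Cubitt, T.: The complexity of divisibility. Linear Algebra Appl. (2016). arXiv:1411.7380
4. Benichoux, A., Vincent, E., Gribonval, R.: A fundamental pitfall in blind deconvolution with sparse and shift-invariant priors. In: ICASSP (2013)
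5. Chan, T.F., Wong, C.K.: Total variation blind deconvolution. IEEE Trans. Image Process. (1998)
6. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
7. Håstad, J.: Some optimal inapproximability results. J. ACM (2001)
8. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. (2001)
9. Jin, M., Roth, S., Favaro, P.: Normalized blind deconvolution. In: ECCV (2018)
10. Kaltofen, E.: Polynomial-time reductions from multivariate to bi- and univariate integral polynomial factorization. SIAM J. Comput. (1985)
11. Kuo, H.W., Lau, Y., Zhang, Y., Wright, J.: Geometry and symmetry in short-and-sparse deconvolution. In: ICML (2019)
12. Lane, R.G., Bates, R.H.T.: Automatic multidimensional deconvolution. J. Opt. Soc. Am. A (1987)
13. Levin, A., Weiss, Y., Durand, F., Freeman, W.T.: Understanding and evaluating blind deconvolution algorithms. In: CVPR (2009)
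14. Littlewood, J.E.: On polynomials $\sum\pm z^m$, $\sum e^{\alpha_mi}z^m$, $z=e^{\theta i}$. J. London Math. Soc. (1966)
15. Lovász, L.: Coverings and colorings of hypergraphs. In: Proc. 4th Southeastern Conf. on Combinatorics, Graph Theory, and Computing (1973)
16. Mahler, K.: An application of Jensen's formula to polynomials. Mathematika (1960)
17. Perrone, D., Favaro, P.: A clearer picture of total variation blind deconvolution. IEEE TPAMI (2016). arXiv:1412.0251
18. Raskar, R., Agrawal, A., Tumblin, J.: Coded exposure photography: motion deblurring using fluttered shutter. ACM Trans. Graph. (2006)
19. Sun, Q., Donoho, D.: Convex sparse blind deconvolution. arXiv:2106.07053 (2021)
20. Wipf, D., Zhang, H.: Revisiting Bayesian blind deconvolution. J. Mach. Learn. Res. (2014)
21. Zhang, Y., Lau, Y., Kuo, H.W., Cheung, S., Pasupathy, A., Wright, J.: On the global geometry of sphere-constrained sparse blind deconvolution. In: CVPR (2017)
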